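\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\Large The Limits of Momentum Taming: Transience of Muon-type Langevin Algorithms on a Strongly Convex Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Makras and Sabanis recently proposed a kinetic Langevin algorithm that tames the singular values of the momentum, as Muon does, and leaves the force untouched. They obtained time-uniform moment bounds under the condition $\|\nabla^2U\|\le L_0+L_1|\nabla U|$. We show that no superlinear function of $|\nabla U|$ can be allowed on the right-hand side. Already on $2\times2$ matrices there is a smooth, strongly convex potential, whose gradient and Hessian exceed linear growth by an arbitrarily slow factor, on which the algorithm is transient for every temperature, every friction $\gamma$ and every stepsize $\lambda<1/\gamma$. Radial taming, in contrast, has bounded moments on every convex dissipative potential of polynomial growth, with no condition on the Hessian. Both facts belong to a dichotomy: in dimension at least three, the counterexample exists for every convex kinetic energy that grows like a non-Euclidean norm.
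\end{abstract}

\section{Introduction}

The Muon optimiser \citep{Jordan2024} moves a matrix of parameters along its orthogonalised momentum, so its steps stay bounded however large the gradient is. Bounded steps are also how \emph{taming} repairs explicit schemes for equations with superlinear drift \citep{HJK2012,Brosse2019}. \citet{MS2026} turn this resemblance into a sampler for the measure proportional to $e^{-\beta U(x)}dx$ on $\R^{n\times m}$. For $\delta>0$, let
\begin{equation}\label{eq:spectral}
k_\delta(s)=\frac{\sqrt{1+\delta s^2}-1}{\delta},\qquad
K_\delta(p)=\sum_i k_\delta(\sigma_i(p)),\qquad
M_\delta(p)=(I_n+\delta pp^\top)^{1/2}.
\end{equation}
The velocity $T_\delta(p)=\nabla K_\delta(p)=M_\delta(p)^{-1}p$ is a smoothed orthogonalisation. Their algorithm is
\begin{equation}\label{eq:MS}
\begin{aligned}
X_{k+1}&=X_k+\lambda T_\delta(P_k),\\
P_{k+1}&=(1-\gamma\lambda)P_k-\lambda\nabla U(X_k)+\frac{\lambda\gamma}{\beta}\Gamma_\delta(P_k)+\sqrt{\frac{2\lambda\gamma}{\beta}}\,M_\delta(P_k)^{1/2}\xi_{k+1},
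\end{aligned}
\end{equation}
where $[\Gamma_\delta]_{ij}=\sum_a\partial_{p_{aj}}[M_\delta]_{ia}$ and the $\xi_k$ are independent standard Gaussian matrices. It is the Euler--Maruyama scheme of a diffusion that preserves $e^{-\beta(U+K_\delta)}$.

Theorem 4 of \citet{MS2026} bounds all moments of \eqref{eq:MS} uniformly in $k$ for smooth dissipative potentials with
\begin{equation}\label{eq:L0L1}
\|\nabla^2U(x)\|\le L_0+L_1|\nabla U(x)|.
\end{equation}
Its parameter restrictions are met when $\gamma$ and $\beta$ are large and $\lambda$ is small. Schemes that tame the force do not need \eqref{eq:L0L1}. For instance, \citet{JLS2024} treat strongly convex potentials with polynomially Lipschitz gradient. The diffusion behind \eqref{eq:MS} does not need it either (Remark \ref{rem:diffusion}). One is led to ask:
\begin{quote}
\textit{(Q) Does taming the momentum still give a stable algorithm beyond \eqref{eq:L0L1}, at least for strongly convex potentials and well-chosen parameters?}
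\end{quote}

For spectral taming the answer is no, and for radial taming it is yes. The reason is geometric. Consider a rising valley with two walls and a tilted floor, which push in three coplanar directions $q_1,q_2,q_3$ with very different strengths. The momentum forgets exponentially fast, so at nearly all times one of the three pushes dominates it. Radial taming maps coplanar momenta to coplanar velocities. Orthogonalisation does not, and all three velocities can have a positive component in a common uphill direction. The iterates then climb the valley forever.

\subsection{Contributions}

We study the explicit scheme for a general convex kinetic energy that grows like a norm $N$. For \eqref{eq:MS}, this is a multiple of the nuclear norm.
\begin{itemize}
\item We show that the linear growth in \eqref{eq:L0L1} is optimal, even under strong convexity. A single potential works for all parameters, so no tuning restores stability.
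\item We construct such a potential for every non-Euclidean $N$ in dimension at least three. This includes coordinate-wise taming and all Schatten norms other than the Frobenius norm.
\item We prove that radial taming is stable on convex dissipative potentials of polynomial growth, with no Hessian bound and no restriction other than $0<\gamma\lambda<1$.
\end{itemize}
For the scheme \eqref{eq:MS} the results read as follows.

\begin{theorem}[Transience, informal]
Let $n,m\ge2$ and let $\omega$ increase to infinity, however slowly. There is a smooth strongly convex $U$ with $\|\nabla^2U\|\le L_0+|\nabla U|\,\omega(|\nabla U|)$ such that, for all $\beta,\gamma,\delta>0$ and $0<\lambda<1/\gamma$, the chain \eqref{eq:MS} tends to infinity almost surely. From every initial state, $\mathbb E|X_k|^r$ grows like $k^r$ for every $r>0$.
\end{theorem}

\begin{theorem}[Stability, informal]
If the matrix is flattened to a single row before \eqref{eq:MS} is applied, then all moments are bounded uniformly in $k$. This holds for the same parameters and for every convex dissipative $U$ of polynomial growth.
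\end{theorem}

The rate $k^r$ is the largest that bounded steps permit.

\subsection{Related literature}

Untamed Euler schemes are known to be transient, or to have diverging moments, when the drift is superlinear \citep{RT1996,MSH2002,HJK2011}. There the cause is a sequence of ever longer steps, which \eqref{eq:MS} excludes by design. Radial relativistic kinetic energies were introduced to limit the step length in sampling by \citet{Lu2017}. \citet{Maddison2018} analyse them for deterministic convex optimisation, under conditions linking the kinetic energy, the objective and the stepsize.

The closest negative results come from nonsmooth optimisation. \citet{Karimireddy2019} show that sign descent can oscillate across a convex valley without descending it. \citet{Parshakova2026} extend this to Muon with momentum. \citet{Lai2026} obtain failure from almost every initial point for every fixed momentum factor, using a valley with walls of unequal steepness. Our potential is also a valley with unequal walls. In these earlier examples, however, the objective is nonsmooth, the position along the valley is conserved, and in the Muon case the objective is chosen after the momentum factor. To rule out moment bounds we need motion up the valley, against a growing restoring force, in the presence of noise, and for all parameters at once.

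Other failures of Muon rely on losses that change from step to step, as in the shuffled finite sums of \citet{Huang2026}. Divergence is also known for sign-compressed variants of the method \citep{Smirnova2026}. We are not aware of an earlier transience result for a momentum-tamed Langevin scheme on a strongly convex potential. The passage to general norms uses the classical characterisation of inner product spaces by \citet{Kakutani1939}; see \citet{IMN2025} for a recent local version.

\section*{Notation}

Throughout, $E$ is a finite-dimensional real space with inner product $\ip{\cdot}{\cdot}$ and norm $|\cdot|$, and $\|\cdot\|$ is the induced operator norm. On matrices we use the Frobenius inner product, and $|\cdot|_*$ is the nuclear norm. A norm is \emph{Euclidean} if it comes from some inner product. We write $\partial N$ for the subdifferential and $[q,q']$ for a segment. Intervals of times consist of integers. The constants $c,C>0$ may change from line to line. They may depend on the potential and the scheme, but never on time.

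\section{Kinetic energy and the general scheme}

Let $K:E\to\R$ be a kinetic energy and $T=\nabla K$. Fix $\lambda,\gamma>0$ with $\kappa:=1-\gamma\lambda\in(0,1)$. We consider
\begin{equation}\label{eq:scheme}
X_{k+1}=X_k+\lambda T(P_k),\qquad P_{k+1}=\kappa P_k-\lambda\nabla U(X_k)+\zeta_{k+1},
\end{equation}
started from a deterministic state, with
\begin{equation}\label{eq:noise}
\zeta_{k+1}=b(P_k)+\Sigma(P_k)\xi_{k+1}.
\end{equation}
Here $b(p)\in E$, $\Sigma(p)$ is a linear map of $E$, and the $\xi_k$ are independent standard Gaussian vectors. The zero-temperature recursion is the case $b=0$, $\Sigma=0$. We speak of \emph{radial taming} when $K(p)=k_\delta(N(p))$ for a Euclidean norm $N$.

\section{Assumptions \& first consequences}

\begin{assumption}\label{ass:K}
The function $K$ is convex and $C^1$, and $N(p)=\lim_{s\to\infty}K(sp)/s$ is a norm, called the recession norm of $K$.
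\end{assumption}

\begin{remark}\label{rem:T}
Assumption \ref{ass:K} has three consequences.
\begin{enumerate}
\item The map $T$ is bounded, because convexity gives $\ip{T(p)}{q}\le N(q)$. So $K$ is Lipschitz, and $K(s\,\cdot)/s\to N$ locally uniformly.
\item If $s_l\to\infty$ and $p_l\to q$, then every limit point of $T(s_lp_l)$ lies in $\partial N(q)$. Indeed, divide $K(s_lq')\ge K(s_lp_l)+s_l\ip{T(s_lp_l)}{q'-p_l}$ by $s_l$ and pass to the limit.
\item The range of $T$ contains a neighbourhood of $0$. Indeed $K(p)\ge c|p|-C$, so $K-\ip{v}{\cdot}$ has a minimiser when $|v|<c$.
\end{enumerate}
\end{remark}

\begin{assumption}\label{ass:noise}
The maps $b,\Sigma$ are continuous and $|b(p)|+\|\Sigma(p)\|\le C(1+|p|)^{1/2}$.
\end{assumption}

We call the noise \emph{nondegenerate} if every $\Sigma(p)$ is invertible.

\begin{remark}\label{rem:MS}
The scheme \eqref{eq:MS} satisfies both assumptions, with $N=\delta^{-1/2}|\cdot|_*$ and nondegenerate noise. First, $I\preceq M_\delta(p)\preceq(1+\delta|p|^2)^{1/2}I$. Next, differentiate $M_\delta^2=I+\delta pp^\top$ in a direction $\dot p$. In an eigenbasis of $M_\delta(p)$, with eigenvalues $\mu_i$, this gives $(\mu_i+\mu_j)\dot M_{ij}=\delta(\dot pp^\top+p\dot p^\top)_{ij}$. Row $i$ of $p$ has length at most $\mu_i/\sqrt\delta$ in this basis. Hence $|\dot M_{ij}|\le\sqrt\delta|\dot p|$, and $\Gamma_\delta$ is bounded.
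\end{remark}

\begin{assumption}\label{ass:U}
The potential $U$ is convex and $C^1$. There are $w_1>0$, $w_2\ge0$ and $\ell\ge2$ such that
\[
\ip{x}{\nabla U(x)}\ge w_1|x|^2-w_2,\qquad U(x)\le C(1+|x|^\ell),\qquad x\in E.
\]
\end{assumption}

\section{Main Results}

\begin{theorem}\label{thm:transience}
Let $\dim E\ge3$, let $N$ be a non-Euclidean norm, and let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing and unbounded. There are $L_0<\infty$ and $U\in C^\infty(E)$ satisfying Assumption \ref{ass:U} and
\begin{equation}\label{eq:growth}
\nabla U(0)=0,\qquad \nabla^2U(x)\succeq I,\qquad |\nabla U(x)|+\|\nabla^2U(x)\|\le L_0+|x|\,\omega(|x|),
\end{equation}
with the following property. Take any scheme \eqref{eq:scheme}--\eqref{eq:noise} that satisfies Assumptions \ref{ass:K} and \ref{ass:noise}, with $0<\gamma\lambda<1$ and with recession norm a multiple of $N$. Then there is $c_*>0$ such that the event $\mathcal E=\{\liminf_k|X_k|/k\ge c_*\}$ satisfies:
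\begin{enumerate}
\item[(a)] $\mathbb P(\mathcal E)\ge1/2$ for all initial states in a nonempty open set.
\item[(b)] If the noise is nondegenerate, then from every initial state $\mathbb P(\mathcal E)>0$, $|X_k|+|P_k|\to\infty$ almost surely, and $|X_k|\to\infty$ in probability. In particular, there is no invariant probability measure, and $\liminf_kk^{-r}\mathbb E|X_k|^r>0$ for all $r>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The potential is \eqref{eq:U}, built from the vectors of Proposition \ref{prop:frame}. Lemma \ref{lem:growth} gives its regularity and growth, and Lemma \ref{lem:noise} gives (a).

For (b), write $Z_k=(X_k,P_k)$ and $f(z)=\mathbb P_z(\mathcal E)$. By Lemma \ref{lem:control}, $f$ is bounded away from zero on compact sets. The event $\mathcal E$ is shift invariant, so L\'evy's zero--one law gives $f(Z_k)\to\mathbb I_{\mathcal E}$ almost surely. Thus $Z_k$ eventually leaves every compact set almost surely on $\mathcal E^c$, as it plainly does on $\mathcal E$. Fatou's lemma gives the growth of the moments.

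Finally, $|\nabla U(x)|\le C(1+|x|^2)$ by Lemma \ref{lem:growth}. With $\bar\kappa=(1+\kappa)/2$, Young's inequality yields $|P_{k+1}|\le\bar\kappa|P_k|+C(1+|X_k|^2+|\xi_{k+1}|^2)$. Since $|X_{k-j}|\le|X_k|+Cj$, iteration gives
\[
|P_k|\le|P_0|+C(1+|X_k|^2)+C\sum_{j=0}^{k-1}\bar\kappa^j|\xi_{k-j}|^2 .
\]
The last sum has bounded expectation, so $|Z_k|\to\infty$ forces $|X_k|\to\infty$ in probability.
\end{proof}

\begin{theorem}\label{thm:stability}
Consider \eqref{eq:scheme}--\eqref{eq:noise} with radial taming, any $\delta>0$ and $0<\gamma\lambda<1$. Under Assumptions \ref{ass:noise} and \ref{ass:U}, for every initial state and every $r>0$,
\[
\sup_{k\ge0}\mathbb E\big[|X_k|^r+|P_k|^r\big]<\infty .
\]
\end{theorem}

The proof is given in Section \ref{sec:stability}. Together, the two theorems show that in dimension at least three the following are equivalent: $N$ is Euclidean; some kinetic energy with recession norm $N$ gives bounded moments for all potentials in Assumption \ref{ass:U}.

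\begin{corollary}\label{cor:MS}
If $\min(n,m)\ge2$, then for every $\omega$ as above there is a smooth, strongly convex and dissipative $U$ with
\[
\|\nabla^2U(x)\|\le L_0+|\nabla U(x)|\,\omega(|\nabla U(x)|)
\]
for which \eqref{eq:MS} satisfies Theorem \ref{thm:transience}(b), for all $\beta,\gamma,\delta>0$ and $0<\lambda<1/\gamma$. If $\min(n,m)=1$, then for all these parameters \eqref{eq:MS} has uniformly bounded moments under Assumption \ref{ass:U}.
\end{corollary}

\begin{proof}
Use Remark \ref{rem:MS}. If $\min(n,m)\ge2$, the nuclear norm restricts to an $\ell^1$ norm on diagonal matrices and so is not Euclidean. Moreover, \eqref{eq:growth} implies $|\nabla U(x)|\ge|x|$. If $\min(n,m)=1$, then $K_\delta(p)=k_\delta(|p|)$.
\end{proof}

\begin{remark}\label{rem:diffusion}
The instability comes from the discretisation. In the continuous-time argument of \citet[Lemmas 6 and 7, Proposition 1]{MS2026}, condition \eqref{eq:L0L1} serves only to produce a smooth field $G$ with $|G|\le1$, bounded Jacobian and $\ip{\nabla U(x)}{G(x)}\to\infty$, following \citet{Wu2001}. For a dissipative potential, $G(x)=x/\sqrt{1+|x|^2}$ has all three properties. Their proof of exponential ergodicity therefore applies to the potential of Corollary \ref{cor:MS}. We do not use this below.
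\end{remark}

\begin{remark}
Theorem \ref{thm:transience} concerns the infinite time horizon. The open set in (a) lies very far from the origin when $\lambda$ is small. The proof also uses that the position is updated with the old momentum $P_k$, as in \eqref{eq:MS}. We make no claim about other splittings, about $\gamma\lambda=1$, or about non-Euclidean norms in dimension two.
\end{remark}

\section{Taming map Geometry}

By Remark \ref{rem:T}, a large momentum in the direction $q$ produces a velocity close to $\partial N(q)$. The following configuration is all that we need from $N$.

\begin{definition}
An escape frame for $N$ consists of linearly independent vectors $q_0,q_1,q_2$ and a vector $q_3\in\operatorname{span}(q_1,q_2)$ such that
\begin{enumerate}
\item[(F1)] $\ip{q_0}{v}>0$ for $v\in\partial N(q_1)\cup\partial N(q_2)\cup\partial N(q_3)$;
\item[(F2)] $\ip{q_i}{v}<0$ for $v\in\partial N(q)$ and $q\in[q_j,q_3]$, where $\{i,j\}=\{1,2\}$;
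\item[(F3)] $\ip{q_1+q_2}{v}>0$ for $v\in\partial N(q_1)\cup\partial N(q_2)$.
\end{enumerate}
\end{definition}

A frame for $N$ is also a frame for every positive multiple of $N$.

\begin{lemma}\label{lem:endpoints}
It suffices to check (F2) at the endpoints $q=q_j$ and $q=q_3$.
\end{lemma}

\begin{proof}
The inequality in (F2) holds at $q=sq_i+tq_j$ exactly when the convex function $s\mapsto N(sq_i+tq_j)$ has negative right derivative at $s$. This means that $s$ lies below its least minimiser. Let $[\alpha,\alpha']$ be the set of minimisers for $t=1$. By homogeneity and symmetry the condition reads $s<\min(\alpha t,\alpha't)$, which defines a convex set.
\end{proof}

\begin{remark}
For the nuclear norm on $\R^{2\times2}$, an explicit frame is
\[
q_0=\begin{pmatrix}1&1\\1&1\end{pmatrix},\quad
q_1=\begin{pmatrix}1&1\\1&-5\end{pmatrix},\quad
q_2=\begin{pmatrix}-5&1\\1&1\end{pmatrix},\quad
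q_3=\begin{pmatrix}4&-2\\-2&4\end{pmatrix}.
\]
The gradients of the norm at $q_1,q_2,q_3$ are the polar factors
\[
v_1=\frac1{\sqrt{10}}\begin{pmatrix}3&1\\1&-3\end{pmatrix},\qquad
v_2=\frac1{\sqrt{10}}\begin{pmatrix}-3&1\\1&3\end{pmatrix},\qquad v_3=I.
\]
Thus $q_1+q_2+q_3=0$, yet every $v_i$ has positive inner product with $q_0$. For $\{i,j\}=\{1,2\}$ we have $\ip{q_i}{v_i}=20/\sqrt{10}$, $\ip{q_i}{v_j}=-16/\sqrt{10}$ and $\ip{q_i}{v_3}=-4$, which gives (F2) and (F3).
\end{remark}

For general norms we use the following theorem.

\begin{lemma}[\citealp{Kakutani1939}]\label{lem:Kakutani}
If every two-dimensional subspace of a real normed space of dimension at least three is the range of a linear projection of norm one, then the norm is Euclidean.
\end{lemma}

\begin{proposition}\label{prop:frame}
Every non-Euclidean norm in dimension at least three has an escape frame.
\end{proposition}

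\begin{proof}
\textbf{Step 1: the plane.} By a plane we mean a two-dimensional subspace. The rank-two projections of $N$-norm one form a compact set, so their ranges form a closed set of planes. By Lemma \ref{lem:Kakutani}, its open complement is nonempty. The norm $N$ is differentiable in almost every direction. By Fubini's theorem, we can therefore choose a plane $\Pi$ in this complement such that the set $D\subset\Pi$ of points where $N:E\to\R$ is differentiable is dense in $\Pi$.

On $D$ put $v=\nabla N$. This map is odd and, by convexity, continuous on $D$. We claim that
\begin{equation}\label{eq:nonplanar}
v(D)\text{ is not contained in a plane.}
\end{equation}
Suppose that $v(D)$ lies in a plane $W$. Then $N(q+y)\ge N(q)$ for all $y\in W^\perp$ and $q\in D$, hence for all $q\in\Pi$. So $\Pi\cap W^\perp=\{0\}$, and the projection onto $\Pi$ along $W^\perp$ has norm one. This contradicts the choice of $\Pi$.

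\textbf{Step 2: two quadrants.} Choose $e_1,e_2\in\Pi$ of $N$-norm one that span a parallelogram of maximal area (an Auerbach basis). In these coordinates $|\det(p,p')|\le N(p)N(p')$ on $\Pi$, so
\[
\max(|s|,|t|)\le N(se_1+te_2)\le|s|+|t|.
\]
Let $Q_\pm=\{se_1\pm te_2:s,t>0\}$ and $\mathcal V_\pm=v(Q_\pm\cap D)$. For $p=se_1\pm te_2\in Q_\pm\cap D$, the numbers $\alpha_1=\ip{v(p)}{e_1}$ and $\alpha_2=\pm\ip{v(p)}{e_2}$ are at most one, and $\alpha_1s+\alpha_2t=N(p)\ge\max(s,t)$. Hence they are nonnegative and not both zero. Consequently,
\begin{equation}\label{eq:acute}
\ip{v(p)}{p'}>0\quad\text{when $p\in D$ and $p'$ lie in the same quadrant $Q_\pm$.}
\end{equation}
Call $p$ \emph{oblique} if $\alpha_1,\alpha_2>0$. If $z\in Q_\mp$ is oblique, then $\ip{v(z)}{\cdot}$ takes both signs on $Q_\pm$ and vanishes there on a single ray. By \eqref{eq:acute}, no element of $\mathcal V_\pm$ is then a multiple of $v(z)$.

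\textbf{Step 3: three independent velocities.} We show that there are an oblique $z$ in one quadrant and $p,p'\in D$ in the other such that
\begin{equation}\label{eq:triple}
\ip{v(z)}{p}<0<\ip{v(z)}{p'},\qquad v(p),\,v(p'),\,v(z)\text{ are linearly independent.}
\end{equation}
Suppose not, and let $z\in Q_\mp$ be oblique. Then $\operatorname{span}(v(p),v(z))=\operatorname{span}(v(p'),v(z))$ whenever $p,p'\in Q_\pm\cap D$ lie on opposite sides of the ray. Using continuity for points on the ray, we obtain
\begin{equation}\label{eq:planar}
\mathcal V_\pm\cup\{v(z)\}\text{ lies in a plane, for each oblique }z\in Q_\mp .
\end{equation}
If there are oblique points $z_+\in Q_+$ and $z_-\in Q_-$, then both planes in \eqref{eq:planar} contain the independent vectors $v(z_+)$ and $v(z_-)$. So $\mathcal V_+\cup\mathcal V_-$ lies in one plane.

Otherwise one quadrant, say $Q_+$, has no oblique point. Then $N(se_1+te_2)=\max(s,t)$ on $Q_+\cap D$, so $N(e_1+e_2)=1$. For $s,t>0$ the determinant bound now gives $N(se_1-te_2)=s+t$. Thus every $z\in Q_-\cap D$ is oblique, and $v(z)$ is a subgradient of $N$ at every point of $Q_-$. Hence $\mathcal V_-=\{v(z)\}$, and \eqref{eq:planar} again puts $\mathcal V_+\cup\mathcal V_-$ in one plane.

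In both cases, oddness and continuity put all of $v(D)$ in that plane, contrary to \eqref{eq:nonplanar}.

\textbf{Step 4: the frame.} Take $q_1=p/N(p)$, $q_2=-p'/N(p')$, $q_3=z$ and $v_i=v(q_i)$. The vectors $q_1,q_2$ span $\Pi$. Condition (F2) follows from \eqref{eq:acute}, \eqref{eq:triple} and Lemma \ref{lem:endpoints}. Next, $\ip{q_1+q_2}{v_1}=1+\ip{q_2}{v_1}\ge0$. Equality would mean $-v_1\in\partial N(q_2)=\{v_2\}$, which independence excludes. The same holds for $v_2$, giving (F3). Finally, independence shows that the open set of vectors $q_0$ satisfying (F1) is nonempty, and we choose one outside $\Pi$.
\end{proof}

\section{Construction of the Potential}

Fix an escape frame and $\omega$. Choose $s_1\ge2$ and $s_{l+1}\ge s_l^2$ with $\omega(s_l)\ge l^4$, and set
\[
A(s)=3+\#\{l:s_l\le s\},\qquad h_j=\sqrt{\log A(j)}\ge1 .
\]
Then $A$ is nondecreasing and unbounded, and
\begin{equation}\label{eq:slow}
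A(s^2)\le A(s)+1,\qquad A(s)=O(\log s),\qquad A(s)^3=o(\omega(s))\quad(s\to\infty).
\end{equation}
Let $\chi\in C^\infty(\R)$ be convex, with $\chi=0$ on $(-\infty,0]$ and $\chi'=1$ on $[1,\infty)$. Define the linear functions
\[
u_0(x)=\ip{q_0}{x},\qquad u_i(x)=-\ip{q_i}{x},\quad i=1,2,3.
\]
The potential is
\begin{equation}\label{eq:U}
U(x)=\frac12|x|^2+\sum_{j\ge1}\chi\big(F_j(x)-j\big),\qquad
F_j=u_0+h_ju_3+\frac{e^{h_j}}{h_j}\chi(h_ju_2)+\frac{e^{h_j^2}}{h_j}\chi(h_ju_1).
\end{equation}
The function $u_0$ measures progress along the valley. The walls are at $u_1=0$ and $u_2=0$, and the term $h_ju_3$ tilts the floor. No parameter of the scheme enters \eqref{eq:U}.

\begin{lemma}\label{lem:growth}
The potential $U$ is smooth, and $|\nabla U(x)|+\|\nabla^2U(x)\|\le C(1+|x|)A(|x|)^3$. It satisfies \eqref{eq:growth} and Assumption \ref{ass:U}.
\end{lemma}

\begin{proof}
Each $F_j$ is convex, with $F_j(0)=0$, $|\nabla F_j|\le CA(j)$ and $\|\nabla^2F_j\|\le CA(j)^2$. The $j$th summand is therefore convex, and it vanishes near $x$ unless $j\le C(1+|x|)A(j)$. So the sum is locally finite.

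For large $|x|$, the last inequality forces $j\le|x|^2$. Hence $A(j)\le2A(|x|)$ and $j\le C|x|A(|x|)$. The first two derivatives of each such summand are at most $CA(|x|)^2$, which proves the bound. All summands vanish near $0$, so $\nabla U(0)=0$. Also $\nabla^2U\succeq I$, whence $\ip{x}{\nabla U(x)}\ge|x|^2$. The rest follows from \eqref{eq:slow}.
\end{proof}

With $\vartheta_j=\chi'(F_j(x)-j)\in[0,1]$, the force is $-\nabla U=g_0+g_1q_1+g_2q_2+g_3q_3$, where
\[
g_0=-x-\sum_j\vartheta_jq_0,\quad
g_1=\sum_j\vartheta_je^{h_j^2}\chi'(h_ju_1),\quad
g_2=\sum_j\vartheta_je^{h_j}\chi'(h_ju_2),\quad
g_3=\sum_j\vartheta_jh_j .
\]
Given $\nu,C_0>0$, which will be fixed in the next section, let
\[
\mathcal R_k=\big\{x:\ u_0(x)\ge\nu k/4,\ |x|\le C_0k,\ |u_1(x)|\le\sqrt k,\ |u_2(x)|\le\sqrt k\big\}.
\]

\begin{lemma}\label{lem:force}
Let $k$ be large, $x\in\mathcal R_k$, $H_1=h_k^2$ and $H_2=h_k$. Then $|g_0|\le Ck$ and $ckh_k\le g_3\le Ckh_k$. For $i=1,2$,
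\[
0\le g_i\le Cke^{H_i},\qquad g_i=0\ \text{ if }u_i(x)\le0,\qquad g_i\ge cke^{H_i}\ \text{ if }u_i(x)\ge\nu .
\]
\end{lemma}

\begin{proof}
As $u_3$ is a linear combination of $u_1$ and $u_2$, we have $|F_j(x)-u_0(x)|\le C\sqrt k\,A(j)$. For large $k$ it follows that $\vartheta_j=1$ when $j\le\nu k/8$, and $\vartheta_j=0$ when $j\ge2C_0|q_0|k$. For $\sqrt k\le j\le k^2$, \eqref{eq:slow} gives $|h_j-h_k|\le|h_j^2-h_k^2|\le1$. The upper bounds follow because $h_j$ is nondecreasing. For the lower bounds, keep the terms with $\sqrt k\le j\le\nu k/8$, and note that $h_j\nu\ge1$ for these $j$.
\end{proof}

\section{Escape to Infinity}

We now fix a scheme as in Theorem \ref{thm:transience}. One step with momentum $p$ changes $u_i$ by $\Delta_i(p)=\lambda u_i(T(p))$. Let $V=\max_{i=0,1,2}\sup_p|\Delta_i(p)|<\infty$.

\subsection{Supporting Lemmas}

Given $\epsilon>0$, we say that $p$ \emph{points along} $q$ if $p=s(q+z)$ with $s\ge1/\epsilon$ and $|z|\le\epsilon$.

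\begin{lemma}\label{lem:velocity}
There are $\epsilon>0$ and $\nu\in(0,V]$ such that, for $\{i,j\}=\{1,2\}$:
\begin{enumerate}
\item if $p$ points along $q_1$, $q_2$ or $q_3$, then $\Delta_0(p)\ge\nu$;
\item if $p$ points along some $q\in[q_j,q_3]$, then $\Delta_i(p)\ge\nu$;
\item if $p$ points along $q_i$, then $\Delta_1(p)+\Delta_2(p)\le-\nu$, and hence $\Delta_i(p)\le-\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Otherwise, take counterexamples with $\epsilon=\nu\to0$ and pass to a subsequence along which $q$ and $T(p)$ converge. By Remark \ref{rem:T}, the limit violates (F1), (F2) or (F3). The final inequality uses part 2 with $i$ and $j$ exchanged.
\end{proof}

The next lemma describes repeated bounces off one wall. In it, $u$ is the depth inside the wall and $y$ is the momentum received from the wall. The conclusion is that $y$ is nearly always either very large or negligible.

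\begin{lemma}\label{lem:wall}
There are $c,C,R>0$, depending only on $\kappa,\nu,V$, with the following property. Let $B\ge1$ and $H\ge RB$. Let $(u_k,y_k)_{k\ge a}$ take values in $\R\times[0,e^{2H}]$, with $u_a\ge-V$ and $y_a\ge e^{H/2}$. Suppose that for all $k\ge a$:
\begin{enumerate}
\item[(W1)] $|u_{k+1}-u_k|\le V$ and $y_{k+1}\ge\kappa y_k$;
\item[(W2)] $y_k\ge e^B$ implies $u_{k+1}\le u_k-\nu$, and $y_k\le1$ implies $u_{k+1}\ge u_k+\nu$;
\item[(W3)] $u_k\le0$ implies $y_{k+1}=\kappa y_k$, and $u_k\ge\nu$ implies $y_{k+1}\ge e^{H/2}$.
\end{enumerate}
Then the following hold.
\begin{enumerate}
\item[(i)] There are times $a<a_1\le a_2\le a_3-2$ with $y\ge e^B$ on $[a,a_1)$, $y\le1$ on $[a_2,a_3-2]$, and
\[
a_1-a\ge cH,\qquad a_2-a_1\le CB,\qquad a_3-a\le C(H+|u_a|),\qquad \nu\le u_{a_3-1}\le2V .
\]
\item[(ii)] For every $k\ge a$ we have $u_k\ge-CH$, and $[a,k]$ contains at most $C(k-a)B/H$ times at which $1<y<e^B$.
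\end{enumerate}
\end{lemma}

\begin{proof}
Put $\tau=1/\log(1/\kappa)$, take $R\ge4$, and let $a_1$ be the first time with $y<e^B$. Until $a_1$, the sequence $u$ falls by at least $\nu$ per step, so it is positive for at most $|u_a|/\nu+1$ steps. Once it is nonpositive, $y$ is multiplied by $\kappa$ at each step, and $a_1$ occurs within $2\tau H+1$ further steps. Hence $a_1-a\le C(H+|u_a|)$ and $u\ge-CH$ on $[a,a_1]$.

Let $a'<a_1$ be the last time in $[a,a_1]$ with $y\ge e^{H/2}$. Then $u_{a'}<\nu$ by (W3), and $a_1-a'\ge\tau(H/2-B)\ge\tau H/4$ by (W1). Therefore $u_{a_1}\le\nu-\nu\tau H/4$. Put $a_2=a_1+\lceil\tau B\rceil$. If $R$ is large enough, then $-CH\le u\le0$ on $[a_1,a_2]$, and (W3) gives $y_{a_2}\le1$.

From $a_2$ on, while $u\le0$, the sequence $y$ decays and $u$ rises by at least $\nu$ per step. The first later time $k$ with $u_k>0$ satisfies $k-a_2\le CH$, $u_k\le V$ and $y_k\le1$. By (W1) and (W2), $\nu\le u_{k+1}\le2V$. This proves (i) with $a_3=k+2$, and also $u\ge-CH$ on $[a,a_3]$.

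Now $u_{a_3}\ge-V$ and $y_{a_3}\ge e^{H/2}$, so the argument restarts at $a_3$. Each resulting cycle has at most $CB$ times with $1<y<e^B$, all of which come after its first $cH$ steps. This gives (ii).
\end{proof}

\begin{remark}\label{rem:finite}
A finite sequence obeying these rules can be continued forever. Take $u_{k+1}=u_k+\nu$ if $y_k\le1$ and $u_{k+1}=u_k-\nu$ otherwise. Take $y_{k+1}=\kappa y_k$ if $u_k\le0$ and $y_{k+1}=e^{2H}$ otherwise. So Lemma \ref{lem:wall} also describes a finite sequence for as long as it lasts.
\end{remark}

\subsection{The escape bound}

It is convenient to start the clock at a large time $k_0$. Take $\nu$ from Lemma \ref{lem:velocity}. Since $u_0,u_1,u_2$ are linearly independent, we can fix $C_0\ge\lambda\sup|T|$ such that the open set
\[
\mathcal O(k_0)=\big\{(x,p):\ |x|<C_0k_0,\ u_0(x)>\nu k_0,\ V<u_1(x)<2V,\ |u_2(x)|<V,\ |p|<1\big\}
\]
is nonempty for every $k_0\ge1$.

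\begin{proposition}\label{prop:escape}
Let $k_0$ be large. Let $(X_k,P_k)_{k\ge k_0}$ solve \eqref{eq:scheme} from a point of $\mathcal O(k_0)$, with arbitrary perturbations satisfying $|\zeta_{k+1}|\le k$. Then $X_k\in\mathcal R_k$ and $|P_k|\le CkA(k)$ for all $k\ge k_0$, with $C$ independent of $k_0$.
\end{proposition}

\begin{proof}
All constants below are independent of $k_0$. Write $u_{i,k}=u_i(X_k)$, and note that $|X_k|\le C_0k$ always holds. Decompose $P_k=\rho_k+\sum_{i=1}^3m_{i,k}q_i$, where $\rho_{k_0}=P_{k_0}$, $m_{i,k_0}=0$, and
\begin{equation}\label{eq:filters}
m_{i,k+1}=\kappa m_{i,k}+\lambda g_i(X_k),\qquad \rho_{k+1}=\kappa\rho_k+\lambda g_0(X_k)+\zeta_{k+1}.
\end{equation}
If $k>k_0$ and $X_l\in\mathcal R_l$ for all $l\in[k_0,k)$, then Lemma \ref{lem:force} gives
\begin{equation}\label{eq:sizes}
|\rho_k|\le Ck,\qquad ckh_k\le m_{3,k}\le Ckh_k,\qquad 0\le m_{2,k}\le Cke^{h_k},\qquad 0\le m_{1,k}\le Cke^{h_k^2}.
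\end{equation}
Call $a>k_0$ a \emph{restart time} if $X_l\in\mathcal R_l$ for all $l\in[k_0,a)$ and
\begin{equation}\label{eq:restart}
u_{0,a}\ge\frac{\nu a}2,\qquad -V\le u_{1,a}\le4V,\qquad -h_a^{3/2}\le u_{2,a}\le4V,\qquad m_{1,a}\ge ae^{h_a^2/2}.
\end{equation}
By the definition of $\mathcal O(k_0)$ and Lemma \ref{lem:force}, $k_0+1$ is a restart time. In view of \eqref{eq:sizes}, it suffices to show that every restart time is followed by another.

Fix a restart time $a$, and put $h=h_a$ and $y_{i,k}=m_{i,k}/a$. By taking $k_0$ large we make $h$ as large as we wish. Since $h^3=o(\sqrt a)$ and $u_0,u_1,u_2$ change by at most $V$ per step, $X_k\in\mathcal R_k$ throughout $I=[a,a+h^3]$. On $I$ we also have $k\le2a$ and $0\le h_k^2-h^2\le1$. So \eqref{eq:sizes} gives $|\rho_k|/a\le C$, $ch\le y_{3,k}\le Ch$, $y_{2,k}\le Ce^h$ and $y_{1,k}\le Ce^{h^2}$. For $k\in I$ it follows that
\begin{equation}\label{eq:directions}
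P_k\text{ points along }
\begin{cases}
q_1&\text{if }y_{1,k}\ge e^{2h},\\
q_2&\text{if }y_{1,k}\le1\text{ and }y_{2,k}\ge h^2,\\
q_3&\text{if }y_{1,k}\le1\text{ and }y_{2,k}\le1,\\
\text{some }q\in[q_j,q_3]&\text{if }y_{i,k}\le1,\text{ where }\{i,j\}=\{1,2\}.
\end{cases}
\end{equation}

\textbf{The first wall.} On $I$, the pair $(u_{1,k},y_{1,k})$ satisfies the hypotheses of Lemma \ref{lem:wall} with $H=h^2$ and $B=2h$. Indeed, (W2) follows from \eqref{eq:directions} and Lemma \ref{lem:velocity}, while (W1) and (W3) follow from \eqref{eq:filters} and Lemma \ref{lem:force}. Using Remark \ref{rem:finite}, we obtain times $a_1,a_2,a_3$ with
\[
a_1-a\ge ch^2,\qquad a_2-a_1\le Ch,\qquad a_3-a\le Ch^2 .
\]
In particular, $a_3\in I$. We show that $a_3$ is a restart time. Since $\nu\le u_{1,a_3-1}\le2V$, the conditions on $u_1$ and $m_1$ in \eqref{eq:restart} hold at $a_3$, the latter by Lemma \ref{lem:force}.

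\textbf{The second wall.} On $[a,a_1)$ the momentum points along $q_1$, so $u_2$ rises by at least $\nu$ per step. At both times $a_2-1$ and $a_2$ we therefore have
\[
u_2\ge-h^{3/2}+ch^2-Ch\ge\nu ,
\]
and thus $y_{2,a_2}\ge e^{h/2}$. Recall that $y_1\le1$ on $[a_2,a_3-2]$. Hence, for the same reasons as before, Lemma \ref{lem:wall} applies to $(u_{2,k},y_{2,k})$ on $[a_2,a_3-1]$ with $H=h$ and $B=2\log h$. Part (ii) gives $u_{2,a_3}\ge-Ch\ge-h_{a_3}^{3/2}$.

\textbf{Progress.} By part (ii) and \eqref{eq:directions}, the number of $k\in[a,a_3)$ for which $P_k$ points along none of $q_1,q_2,q_3$ is at most
\[
(a_2-a_1)+1+C(a_3-a)\frac{\log h}{h}\le C(a_3-a)\frac{\log h}{h}.
\]
At these steps $u_0$ falls by at most $V$, and at all others it rises by at least $\nu$. Thus $u_{0,a_3}\ge u_{0,a}+\nu(a_3-a)/2\ge\nu a_3/2$.

\textbf{Return to the valley.} It remains to prove $u_{2,a_3}\le4V$. Suppose first that $u_2\ge\nu$ throughout $[a_2-1,a_3-3]$. Then $y_2\ge e^{h/2}\ge h^2$ on $[a_2,a_3-2]$. So the momentum points along $q_1$ or $q_2$ at all but $Ch$ steps of $[a,a_3)$, and Lemma \ref{lem:velocity} gives
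\[
u_{1,a_3}+u_{2,a_3}\le8V-ch^2+Ch .
\]
This is impossible for large $h$, as $u_{1,a_3}\ge-V$ and $u_{2,a_3}\ge\nu-3V$.

There is therefore a last $k\in[a_2-1,a_3-3]$ with $u_{2,k}<\nu$. For $l\in[k+2,a_3-2]$ we have $y_{2,l}\ge h^2$ and $y_{1,l}\le1$, so $u_2$ falls at step $l$. Between times $k$ and $a_3$ it can rise only at the steps $k$, $k+1$ and $a_3-1$. Hence $u_{2,a_3}\le\nu+3V\le4V$.
\end{proof}

\subsection{Noise \& Controllability}

Return to the Markov chain \eqref{eq:scheme}--\eqref{eq:noise}, and define $\mathcal E$ with $c_*=\nu/(4|q_0|)$.

\begin{lemma}\label{lem:noise}
For large $k_0$, we have $\mathbb P_z(\mathcal E)\ge1/2$ for all $z\in\mathcal O(k_0)$.
\end{lemma}

\begin{proof}
By time homogeneity we may start the chain at time $k_0$. For large $k_0$, the event that $|\xi_{k+1}|\le k^{1/4}$ for all $k\ge k_0$ has probability at least $1/2$. On this event we prove $|\zeta_{k+1}|\le k$ by induction.

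If the bound holds at all earlier steps, apply Proposition \ref{prop:escape} with the later perturbations replaced by zero. This gives $|P_k|\le CkA(k)$, so Assumption \ref{ass:noise} yields $|\zeta_{k+1}|\le Ck^{3/4}A(k)^{1/2}\le k$. The proposition therefore applies to the whole trajectory, and $u_0(X_k)\ge\nu k/4$ for all $k\ge k_0$.
\end{proof}

\begin{lemma}\label{lem:control}
If the noise is nondegenerate, then $z\mapsto\mathbb P_z(\mathcal E)$ is bounded away from zero on compact sets.
\end{lemma}

\begin{proof}
Fix $k_0$ as in Lemma \ref{lem:noise}, a point $(x',p')\in\mathcal O(k_0)$ and an initial state $z=(x,p)$. By Remark \ref{rem:T}, for large $l$ there is $\bar p$ with
\[
x+\lambda T(p)+l\lambda T(\bar p)=x'.
\]
As $\Sigma$ is invertible, some values of $\xi_1,\dots,\xi_{l+1}$ produce $P_1=\dots=P_l=\bar p$ and $P_{l+1}=p'$. For these values $(X_{l+1},P_{l+1})=(x',p')$. This state depends continuously on $(z,\xi_1,\dots,\xi_{l+1})$, and the Gaussian density is positive. Hence the probability of being in $\mathcal O(k_0)$ at time $l+1$ has a positive lower bound on a neighbourhood of $z$. The Markov property, Lemma \ref{lem:noise} and a finite cover complete the proof.
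\end{proof}

\section{Stability of Radial Taming}\label{sec:stability}

We prove Theorem \ref{thm:stability}. Write $N(p)=|Sp|$ with $S$ symmetric and positive definite. The substitution $(x,p)\mapsto(S^{-1}x,Sp)$, with $U$ replaced by $U(S\,\cdot)$, preserves the form of the scheme and Assumptions \ref{ass:noise} and \ref{ass:U}. We may therefore assume $T(p)=p/\sqrt{1+\delta|p|^2}$. Put $\theta=1/\ell$, $\mu=\lambda w_1/8$ and
\[
\Phi(x,p)=\ip{x}{p}+|p|^{1+\theta}+\mu|x|^2 .
\]
This function is not bounded below. We use it to show that the momentum points inwards when the state is large. Under radial taming the velocity then points inwards too.

\begin{lemma}\label{lem:Phi}
Along every trajectory, $\Phi(X_{k+1},P_{k+1})\le\kappa\Phi(X_k,P_k)+C(1+|\xi_{k+1}|)^{2\ell+2}$.
\end{lemma}

\begin{proof}
Write $(x,p)$ and $(x',p')$ for consecutive states, $\zeta$ and $\xi$ for the noise between them, and $g=\nabla U(x)$. Dissipativity implies $\inf U>-\infty$, and convexity gives $\ip{x}{g}\ge\ip{y}{g}-U(y)+\inf U$ for every $y$. Given $\Lambda>0$, take $y$ in the direction of $g$ with $|y|=3\Lambda|g|^\theta$. Then $U(y)\le C_\Lambda(1+|g|)$, so $\ip{x}{g}\ge2\Lambda|g|^{1+\theta}-C_\Lambda$. Averaging with the dissipativity bound, we obtain
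\begin{equation}\label{eq:virial}
\lambda\ip{x}{g}\ge4\mu|x|^2+\lambda\Lambda|g|^{1+\theta}-C_\Lambda .
\end{equation}
Fix $\kappa_1\in(\kappa^{1+\theta},\kappa)$. Boundedness of $T$, Young's inequality and $1+\theta\le2$ give
\begin{align*}
\ip{x'}{p'}+\mu|x'|^2&\le\kappa\ip{x}{p}-\lambda\ip{x}{g}+3\mu|x|^2+C(1+|\zeta|^2+|p'|),\\
|p'|^{1+\theta}+C|p'|&\le\kappa_1|p|^{1+\theta}+C(1+|g|^{1+\theta}+|\zeta|^2).
\end{align*}
By Assumption \ref{ass:noise}, $|\zeta|^2\le C(1+|p|)(1+|\xi|)^2$. The exponent conjugate to $1+\theta$ is $\ell+1$. So the terms in $|\zeta|^2$ add up to at most $(\kappa-\kappa_1)|p|^{1+\theta}+C(1+|\xi|)^{2\ell+2}$. Add the two inequalities, and use \eqref{eq:virial} with $\Lambda$ large to absorb the terms in $|x|^2$ and $|g|^{1+\theta}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stability}]
Extend $(\xi_k)$ to an i.i.d.\ sequence indexed by $\mathbb Z$, and set
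\[
Y_k=\sum_{j\ge0}\kappa^j(1+|\xi_{k-j}|)^{2\ell+2}\ge1,\qquad Y_k^*=\sup_{j\ge1}\frac1j\sum_{i=1}^jY_{k-i}.
\]
The sequence $(Y_k)$ is stationary and has all moments. The dominated ergodic theorem \citep{Wiener1939} states that $\|Y_k^*\|_{L^r}\le C_r\|Y_0\|_{L^r}$ for every $r>1$.

From now on constants may depend on the initial state. Lemma \ref{lem:Phi} gives
\begin{equation}\label{eq:inward}
\ip{X_k}{P_k}\le CY_k-|P_k|^{1+\theta}-\mu|X_k|^2 .
\end{equation}
For $|x|\ge1$ we have $(|p|^{1+\theta}+\mu|x|^2)/\sqrt{1+\delta|p|^2}\ge c|x|^\theta$, as one sees by separating the cases $|p|\ge|x|$ and $|p|<|x|$. Therefore
\begin{equation}\label{eq:radial}
|X_{k+1}|^2\le|X_k|^2+\frac{2\lambda\ip{X_k}{P_k}}{\sqrt{1+\delta|P_k|^2}}+\frac{\lambda^2}{\delta}\le|X_k|^2-c|X_k|^\theta+CY_k .
\end{equation}
Suppose that $|X_k|>|X_0|+\lambda/\sqrt\delta$, and let $j<k$ be the last time with $|X_j|<|X_k|$. Then $|X_i|\ge|X_k|-\lambda/\sqrt\delta$ for $j\le i<k$. Summing \eqref{eq:radial} over these $i$ and dividing by $k-j$ gives $c(|X_k|-\lambda/\sqrt\delta)^\theta\le CY_k^*$. In every case, then,
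\[
|X_k|\le|X_0|+\lambda/\sqrt\delta+C(Y_k^*)^\ell .
\]
Finally, \eqref{eq:inward} and Young's inequality give $|P_k|^{1+\theta}\le C(Y_k+|X_k|^{\ell+1})$. Both right-hand sides have moments of every order that are bounded in $k$.
\end{proof}

\end{document}
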